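# Strong Minimax Rates for Polyhedra and Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed distribution and a fixed target in a class of finite VC dimension, a good learning rule has expected error at most about $S/n$. Antos and Lugosi bounded the best constant $S$ from below by half the number of parameters for many classes, and the VC dimension bounds it from above. We determine the order of $S$ for polyhedra and neural networks, and find that in general it is neither.

For polyhedra with $m$ faces in $\mathbb R^d$, and for layered threshold networks of any depth with $m$ nodes in the first layer, $S$ has order $md\log\min(m,d)$. In fixed dimension, therefore, the factor $\log m$ of the minimax theory disappears from every learning curve. The proof rests on a new counting theorem for hyperplane arrangements of a given combinatorial type. For ReLU networks the logarithm of the size disappears with one or two hidden layers and returns with three. For deep ReLU networks, knowing the distribution of the observations reduces the worst-case cumulative error by a factor at least proportional to the depth.

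**Keywords:** strong minimax bounds, learning curves, VC dimension, neural networks, hyperplane arrangements

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random points of $\mathbb R^d$ with distribution $\mu$, and let $C$ be an unknown member of a class $\mathcal C$ of subsets of $\mathbb R^d$. A learning rule $g_n$ receives the data $D_n=((X_i,I_{\{X_i\in C\}}))_{i\le n}$ and guesses the label of $X$. Its probability of error is
$$L(g_n)=\mathbf P\{g_n(X,D_n)\ne I_{\{X\in C\}}\mid D_n\}.$$
If $\mathcal C$ has VC dimension $V$, the one-inclusion rule of Haussler, Littlestone & Warmuth (1994) achieves $\mathbf EL(g_n)\le V/(n+1)$. This is optimal up to a constant factor when the pair $(\mu,C)$ may be chosen anew for each $n$ (Ehrenfeucht et al., 1989).

Following work of Schuurmans (see Schuurmans, 1997), Antos & Lugosi (1998) asked what happens when the pair stays fixed. Their question concerns the *strong minimax constant*
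$$S(\mathcal C)=\inf_{\{g_n\}}\ \sup_{(\mu,C)}\ \limsup_{n\to\infty}\ n\,\mathbf EL(g_n).$$
They proved $S(\mathcal C)\ge k/2$ for a list of classes with $k$ parameters. The list ends with polyhedra having $m$ faces and networks having $m$ hidden threshold nodes, for which $k=md$.

For these two classes the VC dimension is larger than the parameter count. It is $O(md\log m)$ by Blumer et al. (1989) and Baum & Haussler (1989). Maass (1994) showed that such a logarithm is necessary for multilayer networks, and Csikós, Mustafa & Kupavskii (2019) showed that it is necessary for polyhedra as soon as $d\ge4$. This leaves the gap
$$md/2\ \le\ S(\mathcal C)\ \le\ O(md\log m).\tag{1}$$

Bousquet et al. (2021, 2023) developed a general theory of learning curves for fixed distributions. They showed that the best constant, taken over all realizable distributions, has the order of the *VCL dimension*, which is defined through infinite trees of shattered sets. They computed this dimension for halfspaces. To our knowledge, its order has not been determined for polyhedra or for networks.

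We show that neither end of (1) gives the right order in general. The table displays orders of magnitude. Here $W$ is the number of weights and $H$ the number of hidden layers, and $d\ge4$ in the first two rows.

| Class | Parameters | VC dimension | $S(\mathcal C)$ |
|---|---|---|---|
| Polyhedra with $m$ faces; one hidden layer of $m$ threshold or ReLU nodes | $md$ | $md\log m$ | $md\log\min(m,d)$ |
| ReLU networks, $H\le2$, $W\ge(d+1)^2$ | $W$ | $W\log W$ | $W\log d$ |
| ReLU networks in the plane, $3\le H\le W^{1/3}$ | $W$ | $WH\log W$ | $WH\log W$ |

The main work lies in the upper bounds of the first two rows. An arrangement of $m$ hyperplanes has one of finitely many combinatorial types, and a finite ambiguity adds only an exponentially small term to a learning curve. We prove that once the type is fixed, the VC dimension drops to $O(md\log d)$, however degenerate the arrangement may be.

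Section 2 gives two general tools, one for each direction. Section 3 contains the counting theorem, and Section 4 applies it to the expected error. Section 5 shows that the cumulative error of deep networks has order $W\log n$ if $\mu$ is known, and at least $WH\log n$ if it is not. A geometric lemma is proved in the Appendix.

Logarithms are natural. Unless stated otherwise, $c$, $K$ and the constants implied by $O(\cdot)$ and $\asymp$ are absolute.

## 2. Two general tools

The first lemma uses the selection principle of nonuniform learning (Benedek & Itai, 1994). All families to which we apply it are semialgebraic, so the rules involved can be taken measurable.

**Lemma 1.** *Suppose that $\mathcal C$ is covered by finitely many classes of VC dimension at most $v$. Then there is a sequence of rules such that, for every pair $(\mu,C)$ and all $n$,*
$$\mathbf EL(g_n)\le\frac v{n+1}+ab^n,$$
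*where $a<\infty$ and $b<1$ depend on the pair. In particular, $S(\mathcal C)\le v$.*

**Proof:** Order the classes. Select the first one that contains a concept consistent with $D_n$, and use its one-inclusion rule.

Let $\mathcal C^*$ be the first class in which the infimum of the probability of error is zero. In each earlier class this infimum is positive. By the inequality of Vapnik & Chervonenkis (1971), the probability that an earlier class is selected is exponentially small.

With probability one, the $n+1$ labelled points $X_1,\dots,X_n,X$ are consistent with some member of $\mathcal C^*$. For any such points, the one-inclusion rule of $\mathcal C^*$ errs on the last point in at most a fraction $v/(n+1)$ of the orderings (Haussler, Littlestone & Warmuth, 1994). Exchangeability gives the bound. □

The proof applies unchanged to any distribution of labelled examples for which the infimum of the error over $\mathcal C$ is zero.

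For lower bounds, consider a family $\{C_\theta:\theta\in\Theta\}$, where $\Theta$ is a nonempty open subset of a euclidean space. We say that it *shatters $N$ points everywhere* if, for every nonempty open $U\subset\Theta$, there are $N$ points each of whose $2^N$ labellings is produced by all $\theta$ in some nonempty open subset of $U$.

Write
$$M_n=\sum_{t=1}^{n}I_{\{g_{t-1}(X_t,D_{t-1})\ne I_{\{X_t\in C\}}\}}$$
for the cumulative error. The next proof uses the random branch of Bousquet et al. (2021) and the Fatou argument of Antos & Lugosi (1998). Part (a) is a version of the lower bound of Bousquet et al. (2023) in which the target belongs to the class.

**Lemma 2.** *Suppose that a subfamily of $\mathcal C$ shatters $N$ points everywhere. Then*

(a) $S(\mathcal C)\ge N/(4e)$;

(b) *for every sequence of rules there is a pair $(\mu,C)$ with*
$$\liminf_{n\to\infty}\frac{\mathbf EM_n}{\log n}\ge\frac N{4\log(N+1)}.$$

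**Proof:** Choose $N$ points for $U=\Theta$, and for each labelling a closed ball of parameters producing it. Repeat this in the interior of each ball, and continue indefinitely.

A sequence $z=(z_1,z_2,\dots)$ of labellings $z_j\in\{0,1\}^N$ then determines points $x_{j,1},\dots,x_{j,N}$, which depend only on $z_1,\dots,z_{j-1}$. The corresponding balls are nested, so some concept $C(z)\in\mathcal C$ gives every $x_{j,i}$ the label $z_{j,i}$.

Put $\rho=N+1$. Let $(J_t,I_t)$, $t\ge1$, be independent indices with
$$\mathbf P\{(J_t,I_t)=(j,i)\}=\rho^{-j},\qquad j\ge1,\quad 1\le i\le N,$$
and let $X_t=x_{J_t,I_t}$. For each $z$ this defines a distribution-target pair.

Call time $t$ *fresh* if its index has not occurred before and no earlier $J_s$ exceeds $J_t$. Since $\mathbf P\{J_1>j\}=\rho^{-j}$, time $n+1$ is fresh with probability
$$p_n=\sum_{j\ge1}N\rho^{-j}(1-2\rho^{-j})^n .$$

Now replace $z$ by an array $Z$ of independent fair bits, independent of the indices, and condition on the indices. At a fresh time $t$, the past data and $X_t$ are functions of bits other than $Z_{J_t,I_t}$. Hence the indicators of error at the fresh times are independent fair bits.

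(a) Let $R_n(z)$ be the probability, given $Z=z$, that time $n+1$ is fresh and an error occurs there. Then $R_n(z)\le p_n$ and $\mathbf ER_n(Z)=p_n/2$. Along $n_j=\lfloor\rho^j/2\rfloor$ we have $\liminf_j n_jp_{n_j}\ge N/(2e)$. Fatou's lemma, applied to the bounded variables $R_{n_j}(Z)/p_{n_j}$, gives a $z$ for which their upper limit is at least $1/2$. This proves (a).

(b) Let $F_n$ count the fresh times up to $n$, and let $M_n'\le M_n$ count the errors at those times. Then
$$\mathbf EF_n=\frac N2\sum_{j\ge1}\bigl(1-(1-2\rho^{-j})^n\bigr)\ge(1-o(1))\frac{N\log n}{2\log\rho}.$$
Almost surely $F_n\to\infty$, and so $M_n'/F_n\to1/2$. Fix a $z$ for which this holds almost surely given $Z=z$.

Since $F_n\le N\max_{t\le n}J_t$, the variables $F_n/\log n$ are bounded in $L^2$. For the pair defined by $z$, the Cauchy–Schwarz inequality therefore gives
$$\mathbf E|M_n'-F_n/2|\le\|M_n'/F_n-1/2\|_2\,\|F_n\|_2=o(\log n).$$
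This proves (b). □

## 3. Arrangements of a fixed type

We shall use the following form of Warren's (1968) theorem; see Goldberg & Jerrum (1995). If $T\ge q$, then at most $T$ polynomials of degree at most $\delta$, in at most $q$ real variables, have at most
$$(8e\delta T/q)^q\tag{2}$$
different vectors of signs. Signs are taken in $\{-,0,+\}$.

The *type* of vectors $w_1,\dots,w_m\in\mathbb R^r$ is the set
$$\bigl\{(\operatorname{sgn}\langle w_1,y\rangle,\dots,\operatorname{sgn}\langle w_m,y\rangle,\operatorname{sgn}y_1,\dots,\operatorname{sgn}y_r):y\in\mathbb R^r\bigr\}.$$
It lists the faces of the arrangement formed by the hyperplanes $w_i^\perp$ and the coordinate hyperplanes. For given $m$ and $r$ there are finitely many types, and each is a semialgebraic condition on the vectors.

**Theorem 1.** *Let $r\ge2$. Let $\theta=(\theta_0,\theta_1,\dots,\theta_m)\in\mathbb R^W$ be divided into blocks of dimensions $k_0\le rW/m$ and $k_1,\dots,k_m\ge1$, and let $N\ge W$. For each $j\le N$, suppose given*

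- *a point $x_j\in\mathbb R^r$ and a type $\tau_j$;*
- *vectors $w_{j1},\dots,w_{jm}\in\mathbb R^r$, where the coordinates of $w_{ji}$ are polynomials of degree at most two in $(\theta_0,\theta_i)$.*

*As $\theta$ ranges over the parameters for which $(w_{j1},\dots,w_{jm})$ has type $\tau_j$ for every $j$, the matrix $(\operatorname{sgn}\langle w_{ji},x_j\rangle)_{j,i}$ takes at most*
$$\left(\frac{Kr^3N}{W}\right)^{2W}$$
*values, where $K\ge e$ is an absolute constant.*

**Remark.** The basic case is $k_0=0$, $w_{ji}=\theta_i\in\mathbb R^r$ and $\tau_j=\tau$. Without a restriction on the type, (2) gives the classical bound $(8eN/r)^{mr}$. With the type fixed, the bound is $(Kr^2N/m)^{2mr}$. The division of $N$ by $m$ is what removes the factor $\log m$. The shared block $\theta_0$ is needed only for networks with two hidden layers.

The proof locates each point in the arrangement by repeated random sampling, as in the point location methods of Clarkson (1987) and Meiser (1993). We use a single small sample of hyperplanes for all the points. The locations then depend on few real parameters, so they can be counted cheaply by (2). The type supplies the signs of most unsampled hyperplanes at no further cost.

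**Proof of Theorem 1:**

*Step 1. Simplices.* Consider vectors $w_1,\dots,w_m$ of type $\tau$. Append the standard basis of $\mathbb R^r$, indexed by a set $E$. The type determines which subfamilies are linearly independent: they are those on which every sign pattern occurs.

If $I$ is an independent set of $r-1$ indices, exactly two nonzero members of $\tau$ vanish on $I$. They are the sign vectors of the two rays orthogonal to all $w_i$, $i\in I$. We call them the *vertices* defined by $I$.

For $Q\subset\{1,\dots,m\}$, a *simplex over $Q$* is a set of at most $r$ vertices defined by subsets of $Q\cup E$. An index $i$ *crosses* a simplex if one of its vertices has sign $+$ at $i$ and another has sign $-$. All these notions depend on $\tau$ alone.

A simplex *carries* $x$ if its rays are linearly independent and $x$ is a combination of their generators with strictly positive coefficients. (The empty simplex carries $0$.) If $i$ does not cross a simplex that carries $x$, then the simplex determines $\operatorname{sgn}\langle w_i,x\rangle$. It is the common nonzero sign of the vertices at $i$, or zero if they all vanish there.

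Lemma 3 in the Appendix shows that there are at most $(|Q|+r)^{r^2}$ simplices over $Q$. It also shows that one of them carries $x$ and is crossed by no index of $Q$. Such a simplex can be found from $\tau$ and the signs of at most $(|Q|+r)^{r^2}$ polynomials of degree at most $r^2$ in $(w_i)_{i\in Q}$.

*Step 2. Rounds.* We determine the sign matrix by asking for the signs of polynomials in $\theta$ in successive rounds. The questions in each round depend only on the earlier answers.

Let $K_0$ be a large absolute constant, and let $t_0$ be the least power of two with $t_0\ge K_0r^6$. There is one round for each power of two $t$ with $t_0\le t<m$, in decreasing order of $t$, followed by a final round.

For each $j$ we keep a set $A_j\subset\{1,\dots,m\}$ such that the earlier answers determine all entries of row $j$ outside $A_j$. Each row is either *live* or *frozen*. Initially all rows are live and $A_j=\{1,\dots,m\}$. At the start of round $t$, every live row will satisfy $|A_j|\le2t$. This holds for the first round.

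Call $R\subset\{1,\dots,m\}$ *bad* for a live row $j$ if some simplex of $\tau_j$ over $A_j$ is crossed by more than $t$ indices of $A_j$, none of which lies in $R$. Given the earlier answers, this property does not depend on $\theta$.

Suppose that $R$ contains each index independently with probability $t^{-1/2}$. It is then bad for row $j$ with probability at most
$$(3t)^{r^2}e^{-\sqrt t}\le\frac1{3t^2},$$
where we used $r^2\le t^{1/3}$ and $t\ge K_0$. By two applications of Markov's inequality, there is a set $R$ that is bad for at most $N/t^2$ live rows and satisfies
$$\sum_{i\in R}k_i\le3W/\sqrt t.$$
Take the first such set in some fixed order. Freeze the rows for which it is bad, leaving their sets $A_j$ unchanged.

For each remaining live row, ask for the signs of the polynomials of Step 1 with $Q=R\cap A_j$. The answers give a simplex that carries $x_j$ and is crossed by no index of $R\cap A_j$. Since $R$ is not bad for this row, at most $t$ indices of $A_j$ cross the simplex. These indices form the new $A_j$, and all other entries of the row are now known. This ends round $t$.

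*Step 3. The number of answers.* Round $t$ involves at most $N(3t)^{r^2}$ polynomials of degree at most $2r^2$. They depend only on $\theta_0$ and $(\theta_i)_{i\in R}$. Since $m>t\ge r\sqrt t$, the number of these variables is at most
$$rW/m+3W/\sqrt t\le4W/\sqrt t.$$
By (2), the logarithm of the number of possible answers in this round is at most
$$\frac{4W}{\sqrt t}\log\left(4er^2\sqrt t\,(3t)^{r^2}\frac NW\right)\le4Wt^{-1/2}\log\frac NW+8Wt^{-1/6}\log(3t).$$
Both $t^{-1/2}$ and $t^{-1/6}\log(3t)$ are summable over the powers of two. If $K_0$ is large enough, these rounds together therefore have at most $(eN/W)^W$ sequences of answers.

*Step 4. The final round.* Every live row now has $|A_j|\le t_0$. The frozen rows contain at most
$$\sum_t2t\cdot N/t^2\le N$$
undetermined entries in total. Ask for all the remaining entries. They are the signs of at most $2Nt_0$ polynomials of degree at most two in $W$ variables, so there are at most $(32et_0N/W)^W$ answers.

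The answers in all rounds determine the matrix. Since $t_0\le2K_0r^6$, the number of matrices is at most
$$\left(64e^2K_0\,r^6N^2/W^2\right)^W.\qquad\square$$

## 4. The expected error for polyhedra and networks

We consider four classes on $\mathbb R^d$. In their definitions, $\ell_1,\dots,\ell_m$ are arbitrary affine functions.

1. $\mathcal P_{m,d}$ consists of the polyhedra $\{x:\ell_i(x)\le0\text{ for all }i\}$.
2. $\mathcal N_{m,d}$ consists of the sets $\{x:a_0+\sum_ia_i\sigma(\ell_i(x))\ge0\}$ with $\sigma(u)=I_{\{u>0\}}$.
3. $\mathcal R_{m,d}$ is defined in the same way with the ReLU activation $\sigma(u)=u_+=\max(u,0)$.
4. $\mathcal B_{m,d}$ consists of the sets $\{x:F(\operatorname{sgn}\ell_1(x),\dots,\operatorname{sgn}\ell_m(x))=1\}$, where $F$ is arbitrary.

The last class contains every layered threshold network with $m$ nodes in its first layer, whatever the number and size of the later layers. Taking $a_0=0$ and $a_i=-1$ shows that each of the four classes contains $\mathcal P_{m,d}$.

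**Theorem 2.** *Let $m,d\ge2$, and let $\mathcal C$ be any of these four classes. Then*
$$S(\mathcal C)\asymp md\log\min(m,d).$$
*Moreover, one sequence of rules satisfies, for every pair $(\mu,C)$ and all $n$,*
$$\mathbf EL(g_n)\le O\!\left(\frac{md\log\min(m,d)}n\right)+ab^n,$$
*where only $a<\infty$ and $b<1$ depend on the pair.*

**Proof:** *Upper bound.* Put $r=d+1$ and write $\ell_i(x)=\langle w_i,(1,x)\rangle$. Split $\mathcal B_{m,d}$ into finitely many classes by fixing $F$ and the type of $(w_1,\dots,w_m)$. Split $\mathcal R_{m,d}$ by fixing the type alone.

Take $N=umr$ points, where $u\ge2$. By Theorem 1 and (2), one of these classes produces at most
$$\min\{(Kr^3u)^2,\ 8emu\}^{mr}$$
matrices $(\operatorname{sgn}\ell_i(x_j))$.

For $\mathcal B_{m,d}$, the matrix determines the labels. For $\mathcal R_{m,d}$, once the matrix is given, the labels are determined by the signs of $N$ quadratic polynomials in at most $2mr$ variables. This leaves at most $(8eu)^{2mr}$ possibilities. In either case, if the points are shattered, then
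$$2^u\le(8eu)^2\min\{(Kr^3u)^2,\ 8emu\}.$$
Hence $u=O(\log\min(m,d))$, and Lemma 1 applies. The other two classes are contained in $\mathcal B_{m,d}$.

*Lower bound.* By Lemma 2, it suffices to find a family of polyhedra that shatters $c\,md\log\min(m,d)$ points everywhere.

Suppose first that $d\ge10$. Put
$$p=\lfloor d/2\rfloor-1,\qquad t=\min(m,p),\qquad G=\lfloor m/t\rfloor.$$
Csikós, Mustafa & Kupavskii (2019) proved that, for $p\ge4$, intersections of $t$ halfspaces in $\mathbb R^p$ shatter a set $\{u_1,\dots,u_M\}$ with $M\ge c\,pt\log t$. By shifting the halfspaces slightly, every labelling can be realized with no $u_a$ on a bounding hyperplane.

Since $p+t+2\le d$, we may use coordinates $(u,v,z)\in\mathbb R^p\times\mathbb R^t\times\mathbb R^2$ and ignore any others. Take distinct unit vectors $z_1,\dots,z_G\in\mathbb R^2$. Choose $\Lambda$ so that $\Lambda(1-\langle z_g,z_{g'}\rangle)\ge2$ whenever $g\ne g'$.

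The parameter $\theta=(f_{gi})_{g\le G,\,i\le t}$ is an array of affine functions on $\mathbb R^p$, subject to the open conditions $|f_{gi}(u_a)|<1$ for all $g,i,a$. It defines the polyhedron
$$C_\theta=\{(u,v,z):v_i+f_{gi}(u)+\Lambda(1-\langle z,z_g\rangle)\ge0\ \text{ for all }g,i\},$$
which has at most $m$ faces.

Given a nonempty open set $U$ of parameters, pick $\theta^0=(f^0_{gi})\in U$ and consider the $GM$ points
$$x_{ga}=\bigl(u_a,\ (-f^0_{gi}(u_a))_{i\le t},\ z_g\bigr).$$
By the choice of $\Lambda$, the point $x_{ga}$ satisfies all inequalities belonging to groups $g'\ne g$. Thus, for $\theta=\theta^0+\epsilon h$ with small $\epsilon>0$,
$$x_{ga}\in C_\theta\quad\Longleftrightarrow\quad h_{gi}(u_a)\ge0\ \text{ for all }i\le t.$$
The functions $h_{gi}$ can be chosen separately for each $g$, with all $h_{gi}(u_a)\ne0$. Every labelling is therefore produced on an open subset of $U$. Finally, $G\ge m/(2t)$ and $p\ge\max(d/3,\sqrt d)$, so $GM$ has the required order.

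For $d<10$ it is enough to shatter $m$ points everywhere in the plane. Take distinct unit vectors $z_1,\dots,z_m$ and the polygons $\{z:\langle z,z_g\rangle\le\theta_g\text{ for all }g\}$, with $\theta$ in a small neighbourhood of $(1,\dots,1)$. Near $\theta^0$, the point $\theta^0_gz_g$ belongs to the polygon exactly when $\theta_g\ge\theta_g^0$. □

**Remark.** The upper bound holds for all realizable distributions, by the comment after Lemma 1. Together with the main theorem of Bousquet et al. (2023), Theorem 2 therefore shows that the VCL dimension of each of the four classes has order $md\log\min(m,d)$.

The same upper bound argument covers sparse connections and curved boundaries.

**Corollary 1.** *Let $\Phi:\mathbb R^d\to\mathbb R^r$ be a polynomial map, with $r\ge2$. Let $V_1,\dots,V_m$ be nonzero subspaces of $\mathbb R^r$ whose dimensions sum to $W$. If $\mathcal C$ is the class of all sets whose indicators are functions of the signs of $\langle w_i,\Phi(x)\rangle$, with $w_i\in V_i$, then*
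$$S(\mathcal C)=O(W\log r).$$

**Proof:** Fix the function and the type, and let $\theta_i$ be the coordinates of $w_i$ in $V_i$. By Theorem 1, a shattered set of $uW\ge W$ points satisfies $2^u\le(Kr^3u)^2$. Apply Lemma 1. □

For example, $S=O(md\log(d+1))$ for unions of $m$ balls or $m$ axis-parallel boxes. For forests of axis-parallel decision trees with $s$ splits in all, $S=O(s\log(d+1))$. For any fixed semialgebraic base class, taking $\Phi$ to be a vector of monomials shows that $S$ grows at most linearly in $m$ for Boolean combinations of $m$ base concepts.

We turn to deeper ReLU networks. Let $\mathcal D_{W,H,d}$ be the class of sets $\{x\in\mathbb R^d:f(x)\ge0\}$, where $f$ is computed by a ReLU network with at most $H$ hidden layers and an affine output node. Consecutive layers are fully connected and there are no other connections. The total number of weights and biases is at most $W$.

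**Theorem 3.**

(a) *We have $S(\mathcal D_{W,2,d})=O(W\log(d+1))$. This is the exact order if $d\ge2$ and $W\ge(d+1)^2$.*

(b) *If $W$ is sufficiently large and $3\le H\le W^{1/3}$, then a subfamily of $\mathcal D_{W,H,2}$ shatters at least $c\,WH\log W$ points everywhere, and*
$$S(\mathcal D_{W,H,2})\asymp WH\log W.$$

**Proof:** (a) Fix the widths $m_1,m_2$ of the hidden layers, and put $r=d+1$. Let $\theta_0$ consist of the $m_1r$ parameters of the first layer. Let $\theta_i$ consist of the $m_1+1$ parameters of the $i$th node of the second layer.

Suppose that $P$ is the set of first-layer nodes with positive input at $x$. The input of second-layer node $i$ is then $\langle w_i^P,(1,x)\rangle$, where $w_i^P$ has degree at most two in $(\theta_0,\theta_i)$. Split the class into finitely many parts by fixing the type of the first layer and the type of $(w_i^P)_{i\le m_2}$ for every $P$.

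Consider one part and $N\ge W$ points. Theorem 1 bounds the number of sign matrices of the first layer. Each such matrix determines a set $P_j$ for every point.

We now apply Theorem 1 again, with $w_{ji}=w_i^{P_j}$, to the sign matrix of the second layer. Its condition on $k_0$ holds because $k_0=m_1r$ and the blocks have total dimension at least $m_1m_2$.

Given both matrices, the outputs are polynomials of degree at most three. The function $q\mapsto(Kr^3N/q)^{2q}$ increases for $q\le N$, so the number of labellings is at most
$$(Kr^3N/W)^{4W}(24eN/W)^W.$$
Each part thus has VC dimension $O(W\log r)$. Networks with fewer hidden layers satisfy the same bound with the corresponding steps omitted. Lemma 1 gives the upper bound.

If $W\ge(d+1)^2$, the class contains $\mathcal R_{m,d}$ with $m=\lfloor(W-1)/(d+2)\rfloor\ge d$. Theorem 2 then gives the lower bound.

(b) Each of the finitely many architectures has VC dimension $O(WH\log W)$ (Bartlett et al., 2019), so the upper bound follows from Lemma 1.

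For the lower bound we use bit extraction (Bartlett, Maiorov & Meir, 1998; Bartlett et al., 2019), carried out with tent maps as in Telgarsky (2016). We make the extraction homogeneous, so that the input selects the scale at which a parameter is read.

Put
$$k=\lfloor W/100\rfloor,\qquad q=\lfloor\tfrac14\log_2W\rfloor,\qquad l=\lfloor(H-1)/2\rfloor,\qquad b=lq.$$
Let $T(\xi)=1-|2\xi-1|$ on $[0,1]$, and let $T^j$ be its $j$th iterate. Define
$$\varphi(2j+\xi)=2(j-q)_++T^{\min(j,q)}(\xi),\qquad 0\le j<b,\quad\xi\in[0,1],$$
and interpolate linearly in the gaps. The function $\varphi$ has $O(b2^q)$ linear pieces, and its $l$th iterate maps $2j+\xi$ to $T^j(\xi)$.

For $s>0$, the function $s\varphi(y/s)$ is a fixed linear combination of $O(b2^q)$ terms $(y-\beta s)_+$. Hence the map $(y,s)\mapsto(s\varphi(y/s),s)$ is computed by a layer of $O(b2^q)$ nodes followed by a layer of two nodes.

For $\theta\in(0,1)^k$, let $\psi_\theta$ be a continuous piecewise linear function with $O(k)$ pieces such that
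$$\psi_\theta(3i+a)=\theta_i-a,\qquad1\le i\le k,\quad|a|\le1.\tag{3}$$
On input $(x_1,x_2)$, two hidden layers of widths $2k+1$ and $2$ compute $y=\psi_\theta(x_1)_+$ and $s=(x_2)_+$. We then apply the preceding map $l$ times. The last two-node layer is replaced by an output node computing the new value of $y$ minus $s/2$.

This network has $2l+1\le H$ hidden layers. It has $10k+O(l^2q2^q)$ parameters, which is at most $W$ when $W$ is large.

Let $U\subset(0,1)^k$ be open and nonempty. Choose a cube $\prod_i[a_i,a_i+s]\subset U$ with $2bs\le1$, and consider the $kb$ points
$$x_{ij}=(3i+a_i-2js,\ s),\qquad1\le i\le k,\quad0\le j<b.$$
Write $\theta_i=a_i+s\xi_i$ with $\xi_i\in[0,1]$. At $x_{ij}$ the first two layers produce $y=s(2j+\xi_i)$, so the output is
$$s\bigl(T^j(\xi_i)-1/2\bigr).$$
Every pattern of nonzero signs of $(T^j(\xi)-1/2)_{j<b}$ occurs on an open interval of values of $\xi$. The family therefore shatters $kb\ge c\,WH\log W$ points everywhere, and Lemma 2 finishes the proof. □

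## 5. Cumulative errors and unlabelled data

Bousquet et al. (2023) showed that their strong lower bound can be attained with a distribution $\mu$ that is fixed before the learning rule. Knowledge of $\mu$, the idealized form of unlimited unlabelled data, thus improves their constant by at most an absolute factor. For the cumulative error the situation is different. Define
$$\Gamma(\mathcal C)=\inf_{\{g_n\}}\sup_{(\mu,C)}\limsup_{n\to\infty}\frac{\mathbf EM_n}{\log n},\qquad
\Gamma_0(\mathcal C)=\sup_\mu\inf_{\{g_n\}}\sup_{C\in\mathcal C}\limsup_{n\to\infty}\frac{\mathbf EM_n}{\log n}.$$
In the second quantity the rules may depend on $\mu$.

Advantages of unlabelled data have been established for particular distributions and restricted families of distributions (Darnstädt, Simon & Szörényi, 2013; Göpfert et al., 2019). Here both quantities are worst cases over all distributions.

**Theorem 4.** *If $W$ is sufficiently large and $3\le H\le W^{1/3}$, then*
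$$\Gamma_0(\mathcal D_{W,H,2})\asymp W\qquad\text{and}\qquad\Gamma(\mathcal D_{W,H,2})\ge c\,WH.$$
*In fact, for every sequence of rules there is a fixed pair with $\mathbf EM_n\ge c\,WH\log n$ for all sufficiently large $n$.*

**Proof:** The last two assertions follow from Lemma 2(b) and Theorem 3(b), since the number $N=kb$ of points constructed there satisfies $N/\log(N+1)\asymp WH$.

By (3), the sets $\{\psi_\theta\ge0\}$ cut out the unions of $k$ initial segments from the intervals $[3i,3i+1]$, $i\le k$. Theorem 2 of Antos & Lugosi (1998) states that, under the uniform distribution on these intervals, every sequence of rules has a target with $\limsup\mathbf EM_n/\log n\ge k/2$. Hence $\Gamma_0\ge k/2$.

The upper bound on $\Gamma_0$ is a standard covering argument. The role of the growth exponent of the shatter coefficients in cumulative error bounds was noted by Haussler, Kearns & Schapire (1994).

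For each architecture, the label of a point is determined by a fixed number of polynomial inequalities in the weights. By (2), the shatter coefficients satisfy $s(n)\le An^W$ with $A$ independent of $n$.

Following Dudley (1978), suppose that $J$ concepts have mutual distances $\mu(C\triangle C')>\epsilon$. With positive probability, a sample of size $\lceil2\epsilon^{-1}\log J\rceil$ distinguishes all of them. Thus $J\le A\lceil2\epsilon^{-1}\log J\rceil^W$. It follows that the class has $2^{-j}$-nets $\mathcal F_j$ with
$$\log|\mathcal F_j|\le(W+o(1))\,j\log2.$$

Give each member of $\mathcal F_j$, $j\ge1$, the initial weight $1/(j(j+1)|\mathcal F_j|)$. Predict by weighted majority (Littlestone & Warmuth, 1994), and divide a concept's weight by five whenever it errs.

Every error of the vote multiplies the total weight by at most $3/5$. If a concept of initial weight $\pi$ makes $E_n$ errors in the first $n$ steps, then
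$$M_n\log(5/3)\le\log(1/\pi)+E_n\log5.$$
Take $j=\lceil\log_2n\rceil$ and the member of $\mathcal F_j$ nearest to the target. Then $\mathbf EE_n\le1$, and so $\Gamma_0\le W/\log(5/3)<2W$. □

**Remark.** The network of Theorem 3(b) with $k=1$ has a single free parameter. For this family the same proof gives $\Gamma_0\le2$ and $\Gamma\ge b/(4\log(b+1))$, where $b$ can be made arbitrarily large.

**Remark.** There is no such separation for polyhedra and threshold networks. Wu & Szpankowski (2026) construct, for a class of VC dimension $V$, a family of $\exp(O(V\log n+\log(1/\delta)))$ sequential predictors that does not depend on $\mu$. With probability at least $1-\delta$, the labels of every concept on $X_1,\dots,X_n$ are reproduced by one of them. Take $m$-fold products of these families for halfspaces, with $n=2^j$ and $\delta=1/(mn)$, compose them with every $F$, and use the results in place of $\mathcal F_j$. This gives $\Gamma(\mathcal B_{m,d})=O(md)$, which matches the lower bound of Antos & Lugosi (1998). For polyhedra with $m\ge d\ge4$, the minimax, strong minimax and cumulative constants thus have the three orders
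$$md\log m,\qquad md\log d,\qquad md.$$

We have not optimized the absolute constants, and we make no claim that the rules are computationally efficient. For deep networks, the order of $\Gamma$ remains undetermined between $WH$ and $WH\log W$.

## Appendix: A lemma for the proof of Theorem 1

We use the terminology of Step 1.

**Lemma 3.** *Let $w_1,\dots,w_m\in\mathbb R^r$ have type $\tau$, where $r\ge2$. Let $x\in\mathbb R^r$ and $Q\subset\{1,\dots,m\}$, and put $\nu=|Q|+r$.*

(a) *There are at most $\nu^{r^2}$ simplices over $Q$.*

(b) *Some simplex over $Q$ carries $x$ and is crossed by no index of $Q$.*

(c) *Such a simplex can be determined from $\tau$ and the signs of at most $\nu^{r^2}$ polynomials of degree at most $r^2$ in $(w_i)_{i\in Q}$. The polynomials depend only on $Q$ and $x$.*

**Proof:** Put $M=\binom\nu{r-1}$, so that $M\le\nu^{r-1}$.

(a) There are at most $2M\le\nu^r$ vertices. They form at most $(2M)^r\le\nu^{r^2}$ sets of size at most $r$.

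(b) The polyhedral cone
$$\bigl\{y:\operatorname{sgn}\langle w_i,y\rangle\in\{0,\operatorname{sgn}\langle w_i,x\rangle\}\text{ for all }i\in Q\cup E\bigr\}$$
contains $x$. It lies in a closed orthant, so it contains no line and is generated by its extreme rays. On each extreme ray, $r-1$ independent constraints hold with equality. The sign vector of the ray is therefore a vertex defined by a subset of $Q\cup E$.

By Carathéodory's theorem, $x$ is a strictly positive combination of generators of at most $r$ linearly independent extreme rays. No index of $Q$ crosses the resulting simplex, since no $\langle w_i,\cdot\rangle$ with $i\in Q$ takes both signs on the cone.

(c) For each $I\subset Q\cup E$ of size $r-1$, define $v_I$ by
$$\langle v_I,y\rangle=\det\bigl((w_i)_{i\in I},y\bigr),\qquad y\in\mathbb R^r.$$
Its coordinates are polynomials of degree at most $r-1$. It is nonzero exactly when $I$ is independent, and then $v_I$ and $-v_I$ generate the two rays defined by $I$.

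Take all coordinates of the vectors $v_I$, and all determinants of $r$ vectors chosen from $x$ and the $v_I$. These polynomials have degree at most $r^2$, and their number is at most
$$rM+\binom{M+1}r\le\nu^r+\tfrac12\nu^{r^2}\le\nu^{r^2}.$$

The signs of the coordinates of $v_I$ show which of the two vertices defined by $I$ belongs to $v_I$. The signs of the determinants show which families of the $v_I$ are bases. By Cramer's rule, they also give the signs of the coefficients of $x$ in each such basis.

The vectors $v_I$ with $I\subset E$ span $\mathbb R^r$, so every independent family of the $v_I$ extends to such a basis. We can therefore decide which simplices over $Q$ carry $x$. Whether an index crosses a simplex is known from $\tau$. Take the first simplex, in a fixed order, that has the properties in (b). □
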